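# Tilt Stability of Monotone Scalarizations in Smooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when an efficient point of a multiobjective problem can be stabilized by scalarization. This means that one fixed nondecreasing function of the objectives has a unique local minimizer that moves in a Lipschitzian way when small linear terms are added to the objectives. For twice continuously differentiable objectives and an interior point of the feasible set, we prove that such a function exists if and only if a single multiplier makes the Hessian of the Lagrangian positive on all nonzero critical directions. No convexity or rank condition is assumed. The condition is necessary even for discontinuous and lexicographic scalarizations, and when it holds we construct a scalarization with Lipschitzian gradient. On a polyhedral feasible set we obtain an exact criterion at points that have a multiplier with positive components. For convex objectives and interior points, our condition also characterizes the stable local efficiency of Sadeghi and Mirdehghan. For nonconvex objectives it is strictly stronger.

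## 1 Introduction

A local minimizer of a scalar function is tilt stable if it remains locally unique, and varies in a Lipschitzian way, under small linear perturbations. Poliquin and Rockafellar [1] introduced this property and characterized it by second-order conditions. For a $C^2$ function the condition is positive definiteness of the Hessian. The scalar theory now covers degenerate, conic and composite problems [2–5].

Sadeghi and Mirdehghan [6] extended tilt stability to several objectives under the name of stable local efficiency. Their sufficient conditions come from two sources: robust efficiency in the sense of [7, 8], and tilt stability of a weighted sum. They showed that weighted sums miss some stable points, and they proposed the study of nonlinear scalarizations. Related works treat condition numbers of convex problems [9] and second-order derivatives of efficient solution mappings [10].

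In this paper we ask which points can be stabilized by *any* monotone scalarization. Let $F=(f_1,\dots,f_p)$ be $C^2$ near an interior point $\bar x$ of the feasible set. Theorem 3.1 shows that some monotone scalarization stabilizes $\bar x$ exactly when there are weights $\lambda_i\ge0$ with sum one such that $\sum_i\lambda_i\nabla f_i(\bar x)=0$ and

$$\sum_i\lambda_i\langle\nabla^2f_i(\bar x)d,d\rangle>0\quad\text{whenever } d\ne0 \text{ and } \langle\nabla f_i(\bar x),d\rangle\le0 \text{ for all } i. \tag{S}$$

Conditions of this type are classical sufficient conditions for efficiency [11, 12]. For that purpose the multiplier may depend on the direction $d$, and a common multiplier need not exist; see [13] for this phenomenon in nonlinear programming. We show that stability forces a common multiplier, however irregular the scalarization is. Conversely, positivity is needed only on the cone of critical directions. Smooth scalarizations with nonzero gradient, such as the exponential weighted sums of [14], need positivity on its linear span.

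The necessity proof builds on the idea that uniqueness of minimizers under all tilts is tied to convexity, which appears for scalar tilt stability in [2]. The new step is that independent tilts of the objectives force convexity jointly in the variables and the objective values. A supporting hyperplane then supplies the multiplier. The sufficiency proof combines an augmented Lagrangian estimate with the smoothness of convex envelopes [15].

*Organization of the article.* Section 2 contains the notation and the known results that we use. In Section 3 we construct stabilizing scalarizations, prove the necessary condition, and derive the characterizations. Three examples then show the limits of the results. Section 4 contains concluding remarks.

## 2 Preliminaries

Vectors carry the Euclidean norm, and for a matrix we put $\|A\|=\max_i\sum_j|a_{ij}|$. The inequalities $y\leqq y'$ and $y<y'$ are componentwise. We write $y_+$ for the positive part of $y$, and $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^p$. The relative interior is denoted by $\operatorname{ri}$.

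### 2.1 Some Tools from Convex Analysis

An *outer normal* to a convex set $U$ at a boundary point $v$ is a vector $x\neq0$ with $\langle v'-v,x\rangle\le0$ for all $v'\in U$.

**Proposition 2.1**

*a) The support function $h(x)=\sup_{v\in U}\langle v,x\rangle$ of a nonempty convex set $U\subseteq\mathbb R^n$ is sublinear and lower semicontinuous. If $x\in\operatorname{ri}\operatorname{dom}h$, the supremum is attained on $\operatorname{cl}U$.*

*b) Let $\psi:\mathbb R^p\to\mathbb R$. If $\psi+c\|\cdot\|^2$ is convex and $\psi-c\|\cdot\|^2$ is concave for some $c$, then $\psi$ has a Lipschitzian gradient.*

*c) For every matrix $P$ there are $\theta\geqq0$ and $\mu\geqq0$ with $P\theta\leqq0$, $P^\top\mu\geqq0$, $\theta+P^\top\mu>0$ and $\mu-P\theta>0$.*

*Proof* See [16, Sections 13 and 23], [17, Corollary 3.3.8] and [18], respectively. □

**Lemma 2.1** *Let $\Phi,\Psi$ be $C^1$ functions on a nonempty compact convex set $K$, and let $\kappa>0$. Suppose that*

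$$\Phi(x')\ge\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac\kappa2\|x'-x\|^2\qquad(x,x'\in K).\tag{1}$$

*Then $\Phi$ has a unique minimizer $x$ on $K$. Every minimizer $x'$ of $\Psi$ on $K$ satisfies $\kappa\|x'-x\|\le\|\nabla\Phi(x')-\nabla\Psi(x')\|$.*

*Proof* Optimality gives $\langle\nabla\Phi(x),x'-x\rangle\ge0\ge\langle\nabla\Psi(x'),x'-x\rangle$. Hence, by (1),

$$\kappa\|x'-x\|^2\le\langle\nabla\Phi(x')-\nabla\Phi(x),x'-x\rangle\le\langle\nabla\Phi(x')-\nabla\Psi(x'),x'-x\rangle .$$

Uniqueness is the case $\Psi=\Phi$. □

### 2.2 Stable Efficiency and Multipliers

Throughout the paper, $X\subseteq\mathbb R^n$ is a convex polyhedron, possibly $\mathbb R^n$, and $F=(f_1,\dots,f_p)$ is $C^2$ near a point $\bar x\in X$. Put $X_\delta=\{x\in X:\|x-\bar x\|\le\delta\}$, where $\delta>0$ is always so small that $F$ is $C^2$ near $X_\delta$. For a $p\times n$ matrix $A$, consider the problem

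$$\min\ F(x)-F(\bar x)-A(x-\bar x)\quad\text{s.t. } x\in X_\delta. \tag{$P_A$}$$

A feasible point is *strictly efficient* if no other feasible point is at least as good in every objective. It is *weakly efficient* if no feasible point is better in every objective.

**Definition 2.1** [6] The point $\bar x$ is *stable locally efficient* if there are $\delta,\epsilon>0$ and $\gamma,\gamma'\ge0$ such that the following hold for all matrices of norm less than $\epsilon$.

a) The point $\bar x$ is strictly efficient for $(P_0)$, and each $(P_A)$ has a strictly efficient solution $x$ with $\|x-\bar x\|\le\gamma\|A\|$.

b) Any two problems $(P_{A_1})$ and $(P_{A_2})$ have strictly efficient solutions $x_1$ and $x_2$ with $\|x_1-x_2\|\le\gamma\|A_1-A_2\|$.

c) Every pair as in b) satisfies $\|F(x_1)-F(x_2)\|\le\gamma'\|A_1-A_2\|$.

From now on we translate so that $\bar x=0$ and $F(0)=0$. Let $T$ be the tangent cone of $X$ at $0$; it coincides with $X$ near $0$. Let $B$ be the Jacobian of $F$ at $0$, and put

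$$H_i=\nabla^2f_i(0),\qquad Q(d)=\big(\tfrac12\langle H_id,d\rangle\big)_{i=1}^p,\qquad H_\lambda=\sum_i\lambda_iH_i,\qquad Q_\lambda=\langle\lambda,Q\rangle .$$

The *multipliers* and the *critical directions* form the sets

$$\Lambda=\{\lambda\geqq0:\ \langle\lambda,\mathbf 1\rangle=1,\ \langle\lambda,Bd\rangle\ge0\ \ \forall d\in T\},\qquad C=\{d\in T:Bd\leqq0\}.$$

We also use the subspace $L=\{d\in\operatorname{span}C:Bd=0\}$. If $0\in\operatorname{int}X$, then $L\subseteq C$, and (S) says that $Q_\lambda>0$ on $C\setminus\{0\}$ for some $\lambda\in\Lambda$.

If $0$ is weakly efficient for $(P_0)$, no $d\in T$ satisfies $Bd<0$. Linear programming duality then gives $\Lambda\ne\emptyset$ and

$$\sigma(w):=\max_{\lambda\in\Lambda}\langle\lambda,w\rangle=\min_{z\in T}\max_i\,(w+Bz)_i\qquad(w\in\mathbb R^p).\tag{2}$$

The function $\sigma$ is sublinear and satisfies $\sigma(w)\le\max_iw_i$ and $\sigma(w+t\mathbf 1)=\sigma(w)+t$.

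## 3 Stability by Scalarization in Multiobjective Optimization

We begin with the class of scalarizations under study.

**Definition 3.1** A *monotone scalarization* is a mapping $\varphi$ from $\mathbb R^p$ to a totally ordered set such that $y\leqq y'$ implies $\varphi(y)\le\varphi(y')$. It *stabilizes* $\bar x=0$ if there are $\delta,\epsilon>0$ such that

$$M(A)=\operatorname*{argmin}_{x\in X_\delta}\ \varphi\big(F(x)-Ax\big)$$

is single-valued and Lipschitzian for $\|A\|<\epsilon$, with $M(0)=0$.

The mapping $\varphi$ may depend on $F$, $X$ and $\bar x$, but not on $A$. It need not be continuous. The definition includes weighted sums, Chebyshev functions, the constraint method and lexicographic orders. In fact it includes every complete, transitive and monotone preference relation, since the indifference classes of such a relation are totally ordered. For $p=1$ and $\varphi(y)=y$ it is tilt stability.

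**Proposition 3.1** *If a monotone scalarization stabilizes $\bar x$, then $\bar x$ is stable locally efficient.*

*Proof* A point that is at least as good as $M(A)$ in every objective is also a minimizer, so it equals $M(A)$. Thus $M(A)$ is strictly efficient for $(P_A)$. Conditions a) and b) follow because $M$ is Lipschitzian, and c) follows because $F$ is Lipschitzian on $X_\delta$. □

We now give two constructions. The first one gives stability under all $C^2$-small perturbations.

**Proposition 3.2** *Let $0\in\operatorname{int}X$ and let* (S) *hold. There are a monotone scalarization $\varphi:\mathbb R^p\to\mathbb R$ with Lipschitzian gradient and constants $\delta,\epsilon,\gamma>0$ with the following property. If $\|G-F\|_{C^2(X_\delta)}<\epsilon$, then $\varphi\circ G$ has a unique minimizer $x(G)$ on $X_\delta$. Moreover $x(F)=0$, and any two such mappings satisfy*

$$\|x(G)-x(G')\|\le\gamma\|G-G'\|_{C^1(X_\delta)}.$$

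*In particular, $\varphi$ stabilizes $0$.*

*Proof* Let $\lambda$ be as in (S). There are $\kappa,\rho>0$ such that

$$Q_\lambda(x)+\rho\|(Bx)_+\|^2\ge2\kappa\|x\|^2\qquad(x\in\mathbb R^n).\tag{3}$$

Otherwise there would be unit vectors $x_j$ with $Q_\lambda(x_j)+j\|(Bx_j)_+\|^2<1/j$. Any cluster point would lie in $C$ and violate (S).

Define

$$q(y)=\min_x\big\{Q_\lambda(x)-\kappa\|x\|^2+2\rho\|Bx-y\|^2\big\},\qquad k(y)=q(y)+2\rho\|y_+\|^2 .$$

By (3), the quadratic part in $x$ is positive definite. So the minimizer is linear in $y$, and $q$ is a quadratic form. Clearly

$$q(Bx)\le Q_\lambda(x)-\kappa\|x\|^2.\tag{4}$$

Since $\|(Bx)_+\|^2\le2\|Bx-y\|^2+2\|y_+\|^2$, inequality (3) also gives $k\ge0$.

Let $\chi$ be the convex envelope of $k$. Thus $\chi(y)=\inf\sum_j\theta_jk(y+\xi_j)$, where the infimum is over all finite convex combinations with $\sum_j\theta_j\xi_j=0$. Then $0\le\chi\le k$. Because $q$ is quadratic,

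$$\psi(y):=\chi(y)-q(y)=\inf\sum_j\theta_j\big[q(\xi_j)+2\rho\|(y+\xi_j)_+\|^2\big].$$

Each function under this infimum is nondecreasing in $y$, and becomes concave when $2\rho\|y\|^2$ is subtracted. Hence $\psi$ has both properties. Since $\psi+q$ is convex, Proposition 2.1 b) shows that $\nabla\psi$ is Lipschitzian. From $0\le\chi\le k$ we get $\nabla\chi(0)=\nabla\psi(0)=0$. We take

$$\varphi(y)=\langle\lambda,y\rangle+\psi(y).$$

Write $\varphi\circ G=\Theta+\chi\circ G$, where $\Theta=\langle\lambda,G\rangle-q\circ G$. For $G=F$, inequality (4) gives $\nabla^2\Theta(0)\succeq2\kappa I$. So $\nabla^2\Theta\succeq\frac32\kappa I$ on $X_\delta$ for all $G$ under consideration, provided that $\delta$ and $\epsilon$ are small.

As $\nabla\chi(0)=0$, we can also make $\nabla\chi(G(x))$ uniformly small. Convexity of $\chi$ and Taylor's formula for $G$ then give

$$\begin{aligned}\chi(G(x'))-\chi(G(x))&\ge\langle\nabla\chi(G(x)),G(x')-G(x)\rangle\\&\ge\langle\nabla(\chi\circ G)(x),x'-x\rangle-\tfrac\kappa4\|x'-x\|^2 .\end{aligned}$$

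Thus $\varphi\circ G$ satisfies (1) on $X_\delta$. Its gradient $\nabla G(x)^\top\nabla\varphi(G(x))$ is Lipschitzian in $G$ for the $C^1$ norm, and $\nabla(\varphi\circ F)(0)=B^\top\lambda=0$. Lemma 2.1 completes the proof. □

The second construction uses an exponential weighted sum. It allows boundary points, but it needs a stronger condition.

**Proposition 3.3** *If $H_\lambda$ is positive definite on $\operatorname{span}C$ for some $\lambda\in\Lambda$, then $0$ is stabilized by $\varphi(y)=\rho^{-1}\sum_i\lambda_ie^{\rho y_i}$ for suitable $\lambda\in\Lambda$ and $\rho>0$.*

*Conversely, suppose that $0\in\operatorname{int}X$ is stabilized by a real-valued $C^2$ monotone scalarization with $\nabla\varphi(0)\ne0$. Then $H_\lambda$ is positive definite on $\operatorname{span}C$ for some $\lambda\in\Lambda$.*

*Proof* After a small change we may assume $\lambda\in\operatorname{ri}\Lambda$. Let $t_1,\dots,t_m$ generate $T$. The face $T_0=\{d\in T:\langle\lambda,Bd\rangle=0\}$ is generated by the $t_j$ that it contains.

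Apply Proposition 2.1 c) to the matrix with columns $Bt_j$. The vector $\mu$ is a nonnegative multiple of a multiplier. Any inequality defining $\Lambda$ that is active at $\lambda$ is active on all of $\Lambda$. Therefore $\theta_j>0$ whenever $t_j\in T_0$, and the vector $\hat d=\sum_j\theta_jt_j\in C$ has $(B\hat d)_i<0$ whenever $\lambda_i=0$.

Suppose that $u\in\operatorname{span}T_0$ has $(Bu)_i=0$ whenever $\lambda_i>0$. Then $\hat d+\tau u\in C$ for small $\tau$, so $u\in\operatorname{span}C$. By the compactness argument used for (3), the form

$$\langle\nabla^2(\varphi\circ F)(0)u,u\rangle=\langle H_\lambda u,u\rangle+\rho\sum_i\lambda_i(Bu)_i^2$$

is therefore positive definite on $\operatorname{span}T_0$ for large $\rho$.

Put $\Phi_A(x)=\varphi(F(x)-Ax)$. Since $\nabla\Phi_0(0)=B^\top\lambda$, the usual second-order sufficient condition makes $0$ a strict local minimizer of $\Phi_0$ on $T$. For small $\delta$, all minimizers $x$ of $\Phi_A$ on $X_\delta$ thus tend to $0$ as $A\to0$. For small $A$, the functional $\nabla\Phi_A(x)$ is nonnegative on $T$ and vanishes at $x$. By continuity it is positive at every $t_j\notin T_0$. Hence $x\in T_0$. On $T_0\cap X_\delta$, the functions $\Phi_A$ satisfy (1) with a common $\kappa$ when $\delta$ and $A$ are small. Lemma 2.1 proves the first assertion.

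For the converse, scale $\varphi$ so that $\lambda=\nabla\varphi(0)$ has sum one. Then $\lambda\in\Lambda$, and

$$R=\nabla^2(\varphi\circ F)(0)=H_\lambda+B^\top\nabla^2\varphi(0)B$$

is positive semidefinite. For any $v$, stationarity at $x_t=M(t\mathbf 1v^\top)=O(t)$ gives $Rx_t=tv+o(t)$. So $R$ is onto, and hence positive definite.

If $\lambda_i=0$, the nonnegative function $\partial_i\varphi$ is minimal at $0$, so row and column $i$ of $\nabla^2\varphi(0)$ vanish. If $\lambda_i>0$, then $(Bd)_i=0$ on $\operatorname{span}C$. Thus $R$ and $H_\lambda$ define the same form on $\operatorname{span}C$. □

We turn to necessity. In the next four lemmas we assume that a monotone scalarization $\varphi$ stabilizes $0$, that $M$ has Lipschitz constant $\gamma$, and that $C\ne\{0\}$. By Proposition 3.1, formula (2) is available.

We call $d$ *admissible at* $x\in T$ if $Bd\leqq0$ and $\tilde x+d\in T$ for all $\tilde x\in T$ near $x$. Every $d\in C$ is admissible at every point of $T$. The first lemma replaces $\varphi$ by a limit of rescaled sublevel sets of the optimal value.

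**Lemma 3.1** *There are a nonempty closed set $E\subseteq\mathbb R^{p\times n}$ with $0\notin E$, and a $\gamma$-Lipschitzian mapping $N:\mathbb R^{p\times n}\to T$ with $N(0)=0$, such that the following holds. If $A\in E$, $x=N(A)$ and $d$ is admissible at $x$, then*

$$\sigma\big(Q(x+d)-A'(x+d)-Q(x)+Ax\big)<0\ \Longrightarrow\ A'\in\operatorname{int}E.\tag{5}$$

*Moreover, $N(A)\ne0$ for all $A\in E$.*

*Proof* Let $V(A)=\varphi(F(M(A))-AM(A))$, and fix a unit vector $d_0\in C$. For small $t>0$ put $A_t=t\mathbf 1d_0^\top$. For all sufficiently small $\tau>0$,

$$y:=F(\tau d_0)-\tau A_td_0=\tau Bd_0-t\tau\mathbf 1+O(\tau^2)<0 .$$

Choose such a $\tau$ with $\tau d_0\ne M(A_t)$. Uniqueness gives $V(A_t)<\varphi(y)$. On the other hand, $F(M(A))-AM(A)\to0$ as $A\to0$, so $V(A)\ge\varphi(y)$ for all $A$ near $0$.

Letting $t$ tend to zero, we obtain levels $c_k$ for which

$$s_k=\inf\{\|A\|:\|A\|<\epsilon,\ V(A)\le c_k\}$$

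is positive and tends to zero. Put

$$E_k=\{A:\|s_kA\|<\epsilon,\ V(s_kA)\le c_k\},\qquad N_k(A)=M(s_kA)/s_k .$$

The mappings $N_k$ and $\operatorname{dist}(\cdot,E_k)$ are uniformly Lipschitzian, with values $0$ and $1$ at the origin. Their domains exhaust $\mathbb R^{p\times n}$. Along a subsequence they converge locally uniformly to a mapping $N$ and a function $\vartheta$. The set $E=\{\vartheta=0\}$ is closed and misses $0$. It is nonempty, since each $E_k$ contains a matrix of norm at most $2$.

Let $w$ be the argument of $\sigma$ in (5), and suppose that $\sigma(w)<0$. By (2) there is $z\in T$ with $w+Bz<0$. Choose $A_k\in E_k$ tending to $A$. Then $x_k=N_k(A_k)\to x$. The point $u_k=s_k(x_k+d)+s_k^2z$ lies in $X_\delta$ for large $k$, and

$$\big[F(u_k)-s_kA'u_k\big]-\big[F(s_kx_k)-s_k^2A_kx_k\big]=s_kBd+s_k^2(w+Bz)+o(s_k^2)<0 .$$

By monotonicity, $V(s_kA')\le V(s_kA_k)\le c_k$. Hence $A'\in E_k$ for large $k$, and so $A'\in E$. The hypothesis in (5) is open in $A'$, which proves (5).

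Finally, suppose that $A\in E$ and $N(A)=0$. Taking $d=\tau d_0$ with small $\tau$ in (5) gives $A_t\in E$ for every $t>0$. This contradicts $0\notin E$. □

The case $d=0$ of (5) gives

$$A\in E,\quad(A'-A)N(A)>0\ \Longrightarrow\ A'\in\operatorname{int}E.\tag{6}$$

We next consider tilts that are common to all objectives. For each matrix $A$, put

$$U_A=\{v\in\mathbb R^n:A+\mathbf 1v^\top\notin E\}.$$

**Lemma 3.2** *Each $U_A$ is open, convex and nonempty. At a boundary point $v$, its outer normals are exactly the positive multiples of $N(A+\mathbf 1v^\top)$.*

*Proof* The set $U_A$ is open because $E$ is closed. Let $v\notin U_A$ and $x=N(A+\mathbf 1v^\top)\neq0$. By (6) and openness, $U_A\subseteq\{v':\langle v'-v,x\rangle<0\}$. Thus $U_A$ is an intersection of halfspaces, and it is convex.

If $v$ is a boundary point, this also shows that $x$ is an outer normal. Let $\langle w,x\rangle<0$. For small $t>0$, continuity gives $\langle w,N(A+\mathbf 1(v+tw)^\top)\rangle<0$. If $v+tw\notin U_A$, then (6) gives $A+\mathbf 1v^\top\in\operatorname{int}E$, which is impossible at a boundary point. So $v+tw\in U_A$. Every outer normal is therefore nonpositive on all such $w$, and hence is a positive multiple of $x$.

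It remains to prove that $U_A\neq\emptyset$. The mapping

$$\nu(A')=\frac{N(A')}{\|N(A')\|+\operatorname{dist}(A',E)}$$

is continuous and bounded. Fix $K>\|A\|$. By Peano's theorem, the equation

$$\dot v(t)=-K\nu\big(tA+\mathbf 1v(t)^\top\big),\qquad v(0)=0,$$

has a solution on $[0,1]$. The path $\Gamma(t)=tA+\mathbf 1v(t)^\top$ starts outside $E$. Suppose that it first meets $E$ at $t_0>0$, and let $x=N(\Gamma(t_0))$. Then

$$\dot\Gamma(t_0)x=Ax-K\|x\|\mathbf 1<0 .$$

So $(\Gamma(t)-\Gamma(t_0))x>0$ for $t$ slightly smaller than $t_0$. By (6), $\Gamma(t)\in E$, a contradiction. Therefore $v(1)\in U_A$. □

Let $h_A$ be the support function of $U_A$. By Proposition 2.1 a) and Lemma 3.2, for each nonzero $x_1\in\operatorname{ri}\operatorname{dom}h_A$ there are $v$ and $\theta>0$ such that

$$\langle v,x_1\rangle=h_A(x_1),\qquad\bar A:=A+\mathbf 1v^\top\in E,\qquad N(\bar A)=\theta x_1,\qquad h_{\bar A}(x_1)=0.\tag{7}$$

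The last equality holds because $U_{\bar A}=U_A-v$.

**Lemma 3.3**

*a) For all $A$, $A'$ and $x$,*

$$h_{A'}(x)\le h_A(x)+\sigma(Ax-A'x).\tag{8}$$

*Hence all $h_A$ have the same domain, a convex cone $D$. The rule $g(x,Ax)=h_A(x)$ defines a real function $g$ on $(D\setminus\{0\})\times\mathbb R^p$.*

*b) Let $A\in E$ and $x=N(A)$. If $d$ is admissible at $x$ and $x+d\ne0$, then $x+d\in D$ and*

$$g\big(x+d,\ Ax+Q(x+d)-Q(x)\big)\le0.\tag{9}$$

*c) We have $D\subseteq T$ and $C\subseteq\operatorname{span}D$. At each point of $\operatorname{ri}D$, all sufficiently small vectors of $L$ are admissible.*

*Proof* a) First let $x\in\operatorname{ri}\operatorname{dom}h_A$ be nonzero, and apply (7) with $x_1=x$. Suppose that $\langle v',x\rangle>h_A(x)+\sigma(Ax-A'x)$. Then $\sigma(\bar Ax-(A'+\mathbf 1v'^\top)x)<0$. By (5) with $d=0$, we get $v'\notin U_{A'}$. This proves (8) for such $x$.

For a general nonzero $x\in\operatorname{dom}h_A$, apply this to $x+\tau x_1$, where $x_1\in\operatorname{ri}\operatorname{dom}h_A$, and let $\tau\downarrow0$. Inequality (8) follows from $h_A(x+\tau x_1)\le h_A(x)+\tau h_A(x_1)$ and the lower semicontinuity of $h_{A'}$. The remaining cases are trivial.

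b) Choose $A'$ with $A'(x+d)=Ax+Q(x+d)-Q(x)$. If $\langle v,x+d\rangle>0$, then (5) gives $A'+\mathbf 1v^\top\in E$. Hence $h_{A'}(x+d)\le0$.

c) By (7), $\operatorname{ri}D\subseteq T$, and so $D\subseteq T$. By b), $N(A)+C\subseteq D$ for $A\in E$, and so $C\subseteq\operatorname{span}D$. A defining inequality of $T$ that is active at a point of $\operatorname{ri}D$ is active on all of $\operatorname{span}D$, and in particular on $L$. The inactive inequalities are preserved by small displacements. □

The following lemma is the central step. It shows that only multipliers with nonnegative curvature are needed in (8). Put

$$\Lambda_0=\{\lambda\in\Lambda:Q_\lambda\ge0\text{ on }C\cup L\},\qquad\sigma_0(w)=\max_{\lambda\in\Lambda_0}\langle\lambda,w\rangle .$$

The set $\Lambda_0$ is compact and convex.

**Lemma 3.4** *If $\dim C\ge2$, then $\Lambda_0\ne\emptyset$, and* (8) *holds with $\sigma_0$ in place of $\sigma$.*

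*Proof* By (8), $|g(x,a)-h_A(x)|\le\|a-Ax\|_\infty$ for every $A$. Since each $h_A$ is continuous on $\operatorname{ri}D$, the function $g$ is continuous on $(\operatorname{ri}D\setminus\{0\})\times\mathbb R^p$. It is also positively homogeneous.

Let $x,x'\in D$ be linearly independent, and let $a,a'$ be arbitrary. There is one matrix $A$ with $Ax=a$ and $Ax'=a'$. On the segment joining $(x,a)$ to $(x',a')$, the function $g$ coincides with $h_A$, and so it is convex there.

Fix a nonzero $x_1\in\operatorname{ri}D$ and a vector $a_1\in\mathbb R^p$. Let $W\subseteq\operatorname{ri}D\setminus\{0\}$ be a relatively open ball around $x_1$. By Lemma 3.3 c), $\dim D\ge2$, so independent pairs are dense in $W\times W$. By continuity, $g$ is convex on $W\times\mathbb R^p$. Let $(u,-\lambda)$ be a subgradient at $(x_1,a_1)$. Homogeneity gives

$$g(x,a)\ge\langle u,x\rangle-\langle\lambda,a\rangle,\quad\text{with equality at }(x_1,a_1),\tag{10}$$

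for $x\in W$ and all $a$.

Convexity along segments starting at $(x_1,a_1)$ extends (10) to all $x\in D$ that are independent of $x_1$. The other nonzero points of $D$ are multiples of $x_1$. They lie in $\operatorname{ri}D$, because $-x_1\in D$ forces $D$ to be a subspace. By continuity, (10) holds for all $x\in D\setminus\{0\}$.

From (10) and (8),

$$\langle\lambda,w\rangle\le g(x_1,a_1-w)-g(x_1,a_1)\le\sigma(w)\qquad(w\in\mathbb R^p).$$

Therefore $\lambda\in\Lambda$.

To see that $\lambda\in\Lambda_0$, choose $A$ with $Ax_1=a_1$. Take $\bar A$ from (7), and put $x=N(\bar A)=\theta x_1$. Equality in (10) and $\langle\lambda,\mathbf 1\rangle=1$ give $\langle u,x\rangle=\langle\lambda,\bar Ax\rangle$. Combining (10) with (9) for $\bar A$, we obtain

$$Q_\lambda(d)\ge\langle u-H_\lambda x,d\rangle$$

for every $d\neq-x$ that is admissible at $x$. For $d\in C$, apply this to $td$ and let $t\to\infty$. For $d\in L$, add the inequalities for $\pm\tau d$ with small $\tau$. In both cases $Q_\lambda(d)\ge0$. So $\lambda\in\Lambda_0$.

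Finally, (10) gives $g(x_1,a_1)\le g(x_1,a)+\sigma_0(a-a_1)$ for all $a$. Since $x_1$ and $a_1$ were arbitrary, this is the required inequality on $\operatorname{ri}D$. It extends to $D$ as in the proof of Lemma 3.3 a). □

**Proposition 3.4** *If a monotone scalarization stabilizes $0$, then there is $\lambda\in\Lambda$ with $Q_\lambda(d)>0$ for all nonzero $d\in C\cup L$.*

*Proof* We know that $\Lambda\ne\emptyset$, so there is nothing to prove if $C=\{0\}$. Let $C\ne\{0\}$, and suppose that the conclusion fails.

If $\dim C=1$, let $d$ be a unit vector of $C$, and put $\sigma_*=\sigma$. Since $C\cup L\subseteq\mathbb Rd$, we have $Q_\lambda(d)\le0$ for every $\lambda\in\Lambda$.

If $\dim C\ge2$, put $\sigma_*=\sigma_0$ and choose $\bar\lambda\in\operatorname{ri}\Lambda_0$. There is a unit vector $d\in C\cup L$ with $Q_{\bar\lambda}(d)=0$. The linear function $\lambda\mapsto Q_\lambda(d)$ is nonnegative on $\Lambda_0$ and vanishes at a relative interior point. So it vanishes on $\Lambda_0$.

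In either case, (8) holds with $\sigma_*$, and

$$\sigma_*(Q(d))\le0.\tag{11}$$

*Case 1: $d\notin C$.* Then $d\in L$ and $\dim C\ge2$. By (7), there is $A\in E$ such that $x=N(A)$ lies in $\operatorname{ri}D$, is independent of $d$, and satisfies $h_A(x)=0$. Choose $A'$ with

$$A'x=Ax,\qquad A'd=(\langle H_ix,d\rangle)_{i=1}^p .$$

Then $h_{A'}(x)=0$, and

$$Ax+Q(x+\tau d)-Q(x)=A'(x+\tau d)+\tau^2Q(d).$$

By (9), (8) and (11), we have $h_{A'}(x+\tau d)\le0$ for small $\tau$ of either sign.

Let $v\in\operatorname{cl}U_{A'}$ attain $h_{A'}(x)$. From $\langle v,x\rangle=0$ and $\langle v,x\pm\tau d\rangle\le0$ we get $\langle v,d\rangle=0$. So both $x+\tau d$ and $x-\tau d$ are outer normals at $v$. This contradicts Lemma 3.2.

*Case 2: $d\in C$.* Let $A\in E$, and write $x=N(A)=\alpha d+r$ with $r\perp d$. Then

$$Q(x+td)-Q(x)=(t^2+2\alpha t)Q(d)+t(\langle H_id,r\rangle)_{i=1}^p .$$

Put $K=\max_i\|H_id\|$. For large $t$, relations (9), (8) and (11) give

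$$h_0(x+td)\le\sigma_*\big(Ax+Q(x+td)-Q(x)\big)\le\|Ax\|_\infty+tK\|r\| .$$

Dividing by $t$ and using lower semicontinuity, we obtain

$$h_0(d)\le K\operatorname{dist}(N(A),\mathbb Rd)\qquad(A\in E).\tag{12}$$

In particular, $h_0(d)$ is finite. It is positive, because $U_0$ is a neighborhood of $0$.

Let $0<\eta<1$. Since $h_0(d)$ is finite, the function

$$v\mapsto\langle v,d\rangle-\tfrac\eta2\log(1+\|v\|^2)$$

attains its maximum on $\operatorname{cl}U_0$ at some point $v$. Its gradient there is $u=d-\eta v/(1+\|v\|^2)$, and $\|u\|\ge\frac12$. So $v$ is a boundary point and $u$ is an outer normal.

By Lemma 3.2, $N(\mathbf 1v^\top)=\theta u$, where $0<\theta\le2\|N(\mathbf 1v^\top)\|\le2\gamma\sqrt n\,\|v\|$. Consequently,

$$\operatorname{dist}\big(N(\mathbf 1v^\top),\mathbb Rd\big)\le\frac{\theta\eta\|v\|}{1+\|v\|^2}\le2\gamma\sqrt n\,\eta .$$

For small $\eta$ this contradicts (12). □

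We can now state the main result.

**Theorem 3.1** *Let $F$ be $C^2$ near $\bar x\in\operatorname{int}X$. The following are equivalent.*

*a) Some monotone scalarization stabilizes $\bar x$.*

*b) Some real-valued monotone scalarization with Lipschitzian gradient stabilizes $\bar x$ under all $C^2$-small perturbations, in the sense of Proposition 3.2.*

*c) Condition* (S) *holds.*

*Each of these conditions implies that $\bar x$ is stable locally efficient.*

*Proof* Proposition 3.4 gives a) ⇒ c), Proposition 3.2 gives c) ⇒ b), and b) ⇒ a) is immediate. The last assertion is Proposition 3.1. □

The next theorem covers boundary points. For $p=1$ it reduces to the strong second-order condition for tilt stability on a polyhedron [1].

**Theorem 3.2** *Let $X$ be a convex polyhedron, let $F$ be $C^2$ near $\bar x\in X$, and suppose that $\Lambda$ contains a vector with positive components. The following are equivalent.*

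*a) Some monotone scalarization stabilizes $\bar x$.*

*b) Some exponential weighted sum stabilizes $\bar x$.*

*c) The matrix $H_\lambda$ is positive definite on $\operatorname{span}C$ for some $\lambda\in\Lambda$.*

*Proof* A positive multiplier forces $Bd=0$ on $C$, so $L=\operatorname{span}C$. Proposition 3.4 gives a) ⇒ c), Proposition 3.3 gives c) ⇒ b), and b) ⇒ a) is immediate. □

For convex objectives and interior points, nonlinear scalarizations capture every stable locally efficient point.

**Theorem 3.3** *Let $F$ be $C^2$ near $\bar x\in\operatorname{int}X$. Suppose that $H_\lambda$ is positive semidefinite for all $\lambda\in\Lambda$, as is the case when every $f_i$ is convex. The following are equivalent.*

*a) The point $\bar x$ is stable locally efficient.*

*b) For some $\delta,\gamma>0$ and all small $A$, problem $(P_A)$ has a weakly efficient solution within $\gamma\|A\|$ of $\bar x$.*

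*c) Condition* (S) *holds.*

*d) Some monotone scalarization stabilizes $\bar x$.*

*Proof* By Theorem 3.1, only b) ⇒ c) needs proof. The case $A=0$ of b) gives $\Lambda\ne\emptyset$. If (S) fails, then $Q_{\bar\lambda}(d)=0$ for some $\bar\lambda\in\operatorname{ri}\Lambda$ and some unit vector $d\in C$. As in Proposition 3.4, $Q_\lambda(d)=0$ for all $\lambda\in\Lambda$. Semidefiniteness gives $H_\lambda d=0$ for all $\lambda\in\Lambda$.

For $A=t\mathbf 1d^\top$ with small $t>0$, take a weakly efficient solution $x_t=O(t)$. The first-order condition gives $\lambda(t)\geqq0$ with sum one such that $\sum_i\lambda_i(t)\nabla f_i(x_t)=td$. All cluster points of $\lambda(t)$ as $t\downarrow0$ lie in $\Lambda$, so $H_{\lambda(t)}d\to0$. Taking the inner product with $d$, we get

$$t=\langle\lambda(t),Bd\rangle+\langle H_{\lambda(t)}d,x_t\rangle+o(t)\le o(t),$$

a contradiction. □

In the following examples $X=\mathbb R^2$ and $\bar x=0$. The first shows that the construction of Proposition 3.2 goes beyond smooth scalarizations, even for convex quadratic problems.

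*Example 3.1* For $0\le\beta<1$, let

$$F(x)=(x_1^2-\beta x_2^2,\ x_1+x_2,\ x_1-x_2).$$

Here $\Lambda=\{(1,0,0)\}$ and $C=\{d:d_1\le-|d_2|\}$. Condition (S) holds, so $0$ can be stabilized and is stable locally efficient. However, $\operatorname{span}C=\mathbb R^2$ and $H_\lambda$ is not positive definite. By Proposition 3.3, no $C^2$ monotone scalarization with $\nabla\varphi(0)\neq0$ stabilizes $0$. In particular, no weighted sum does.

The semidefiniteness assumption in Theorem 3.3 cannot be dropped.

*Example 3.2* Let

$$F(x)=(x_1x_2+x_1^4+x_2^4,\ -x_1,\ -x_2).$$

Then $\Lambda=\{(1,0,0)\}$, $C=\mathbb R^2_+$ and $Q_\lambda(1,0)=0$. By Theorem 3.1, no monotone scalarization stabilizes $0$.

Nevertheless, $0$ is stable locally efficient. Take $\delta=\frac12$, let $t=\|A\|<\frac1{12}$, and put $x(A)=(4t,4t)$. Suppose that $x(A)+d\in X_\delta$ is at least as good as $x(A)$ in the last two objectives of $(P_A)$, where $d\ne0$. Put $m=\|d\|_\infty\le1$. Then $d_1,d_2\ge-tm$. It follows that $\max\{d_1,d_2\}=m$, $d_1+d_2\ge m/2$ and $d_1d_2\ge-tm$.

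By strict convexity, the quartic terms increase by more than $4(4t)^3(d_1+d_2)\ge0$. So the first objective of $(P_A)$ increases by more than

$$4t(d_1+d_2)+d_1d_2-tm\ge0 .$$

Hence $x(A)$ is strictly efficient. Since it is Lipschitzian in $A$, Definition 2.1 is satisfied. Thus strictly efficient solutions can be selected in a Lipschitzian way, although no monotone scalarization selects them in this way.

Finally, the single multiplier in (S) cannot be replaced by multipliers that depend on the direction, even if only stable local efficiency is required.

*Example 3.3* Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=e^{2\pi i/3}$ and $f_j(z)=\operatorname{Re}(\omega^jz^2)$ for $j=1,2,3$. Then $\Lambda$ is the whole simplex, and

$$\max_{\lambda\in\Lambda}Q_\lambda(z)=\max_jf_j(z)\ge\tfrac12|z|^2 .$$

For $t>0$, a tilt of size $O(t)$ changes the objectives to $\operatorname{Re}(\omega^jP(z))$, where $P(z)=z^2+2t\bar z$ is the classical three-cusp perturbation of the squaring map. For real $r$ and $\theta$,

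$$P(z+re^{i\theta})-P(z)=re^{2i\theta}\big(r+2w(\theta)\big),\qquad w(\theta)=ze^{-i\theta}+te^{-3i\theta}.$$

We claim that $w$ takes a nonzero real value. If $|z|\ne t$, then $w$ has no zeros, and the claim follows from $w(\theta+\pi)=-w(\theta)$. If $z=te^{i\alpha}$, then

$$w(\theta)=2t\cos(\theta+\alpha/2)\,e^{i(\alpha/2-2\theta)} .$$

This is real at $\theta=\alpha/4$ and at $\theta=\alpha/4+\pi/2$, and it does not vanish at both.

So every $z$ has the same objective values as another point within distance $2(|z|+t)$. For small $t$, no point within $O(t)$ of the origin is strictly efficient. Condition a) of Definition 2.1 therefore fails.

## 4 Conclusions

For $C^2$ objectives and interior points, the second-order sufficient condition with a single multiplier describes exactly the points that a monotone scalarization can stabilize. Discontinuous and lexicographic preferences stabilize no further points. If the objectives are also convex, these points are precisely the stable locally efficient points. This settles, for smooth unconstrained problems, the question about nonlinear scalarizations raised in [6].

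On polyhedra the characterization is complete when a multiplier with positive components exists. At other boundary points, Propositions 3.3 and 3.4 give a sufficient and a necessary condition, and a gap remains between them. Closing this gap and treating nonsmooth objectives are left open.
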